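\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ens}{\mathrm{Ens}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{The Worst-Case Gap Between Infinite-Width Ensembles\\ and Bayesian Posteriors for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
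\maketitle

\begin{abstract}
For regression, an ensemble of infinitely wide neural networks is never more uncertain than the Gaussian process posterior of the Neural Tangent Kernel (NTK). Recent work extended this ordering to cross-entropy loss, after replacing both distributions by Gaussian approximations. We determine how much of it holds for the exact ensemble. For smooth feedforward networks of any depth, and any regularization strength, we construct $N$ training points for which the ensemble variance at a test point exceeds both the Laplace variance and the exact posterior variance by a factor of order $N/\log N$. At a second test point, ensemble and posterior predict opposite classes, with logits of order $\sqrt N$. Both orders are optimal. More generally, if the prior standard deviation of the logits is at most $s\ge1$, the worst-case ratio of ensemble variance to posterior variance has order $\min\{Ns^2/\log N,\,Ns,\,N^2\}$. For the Laplace variance the same formula holds without its last term.
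\end{abstract}

\section{Introduction}

The spread of independently initialized networks is a standard measure of model uncertainty \citep{lakshminarayanan2017}. In the infinite-width limit it can be compared with Bayesian uncertainty, because training is governed by the neural tangent kernel (NTK) \citep{jacot2018,lee2019}, which also defines a Gaussian process (GP) prior. For squared loss the comparison is one-sided: the ensemble covariance is bounded by the NTK-GP posterior covariance \citep{he2020}.

\citet{plenk2026} brought cross-entropy training into this framework. They prove that a penalty on the distance from initialization keeps a wide classifier close to its linearization, and they describe the resulting ensemble by a nonlinear stationarity equation. Linearizing that equation gives a Gaussian approximation of the ensemble. This Gaussian has the same mean as the Laplace approximation of the posterior, and a smaller covariance. The natural improvement of their result would remove the approximation, and show that the ensemble itself is no more uncertain than the posterior, at least up to a constant.

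We show that this improvement is impossible, and we find the order of the best inequality that does hold. The obstruction is that the curvature of cross-entropy depends on the logits. At each training point, the ensemble and the posterior have slightly different mean residuals. These differences can be made to add up in one direction of function space. They then decide whether two nearby clusters with opposite labels get separated. If the clusters are separated, they say almost nothing about the logit between them. If not, they determine it to high precision.

This paper makes three contributions.
\begin{itemize}
\item For smooth networks of any depth and every regularization strength, we construct one training set on which the variance ordering fails by a factor of order $N/\log N$, and on which ensemble and posterior confidently predict opposite classes (Theorem~\ref{thm:main}).
\item We prove upper bounds for all kernels and training sets, which show that both failures are as large as possible. They also limit the failure in terms of an effective dimension (Theorem~\ref{thm:upper}).
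\item We determine the worst-case variance ratio up to constants, jointly in the sample size and the scale of the kernel (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Preliminaries}

\subsection{The infinite-width ensemble}

We consider two classes, one of which is the reference class, so that the logit is scalar. The training inputs are $\bx=(\bx_1,\dots,\bx_N)$ and the labels are $y_i\in\{\pm1\}$. Put
\[
\sigma(z):=\frac1{1+e^{-z}},\qquad \ell(z):=\log(1+e^{-z}),\qquad \mathcal C(\mathbf z):=\sum_{i=1}^N\ell(y_i\mathbf z_i).
\]
A network $f_\theta$ is trained by gradient flow on $\mathcal C(f_\theta(\bx))+\frac\beta2\norm{\theta-\theta_0}^2$, where $\beta>0$ is fixed. Let $\Theta$ be its limiting NTK and $\mathcal K$ its limiting covariance at initialization. We assume $\mathcal K\preceq\Theta$ throughout. By \citet[Section~3]{plenk2026}, the trained logit in the infinite-width limit is the unique solution of
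\begin{equation}\label{eq:ens}
g_{\Ens}(x)=f_0(x)+\frac1\beta\sum_{i=1}^N\Theta(x,\bx_i)\,y_i\,\sigma\bigl(-y_ig_{\Ens}(\bx_i)\bigr),
\qquad f_0\sim\mathrm{GP}(0,\mathcal K).
\end{equation}
We take \eqref{eq:ens} as the definition of the ensemble and write $V_{\Ens}(x):=\Var g_{\Ens}(x)$.

\subsection{The posterior and its Laplace approximation}

The matching Bayesian model has prior $F\sim\mathrm{GP}(0,\Theta)$ and logit $g=F/\sqrt\beta$. Let $g_{\Post}$ be a posterior sample of the logit. Its law has density proportional to $e^{-\mathcal C(g(\bx))}$ with respect to $\mathrm{GP}(0,\Theta/\beta)$. Let $g_{\Lap}$ be the MAP estimate, that is, the deterministic solution of \eqref{eq:ens} with $f_0=0$. It is the mean of the Laplace approximation \citep{rasmussen2006}. With $\mathbf H^*:=\nabla^2\mathcal C(g_{\Lap}(\bx))$, the exact and the Laplace variance of $F(x)$ are
\begin{align*}
V_{\Post}(x)&:=\beta\Var g_{\Post}(x),\\
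V_{\Lap}(x)&:=\Theta_{x,x}-\Theta_{x,\bx}\mathbf H^*(\Theta_{\bx,\bx}\mathbf H^*+\beta I)^{-1}\Theta_{\bx,x}.
\end{align*}
This is the normalization of \citet{plenk2026}. Since $\beta$ is fixed, it only affects constants. Their Gaussian approximation of the ensemble has mean $g_{\Lap}$ and a covariance $\Sigma_{\Ens}$, for which they prove in their Section~4.2 that
\begin{equation}\label{eq:source}
\Sigma_{\Ens}(x,x)\le V_{\Lap}(x).
\end{equation}

\subsection{Kernels of feedforward networks}

For inputs of fixed norm, the kernels of a feedforward network depend only on inner products. We use the following properties.

\begin{assumption}\label{ass:kernel}
On the unit sphere of every dimension, $\Theta(x,x')=\vartheta(\ip x{x'})$ and $\mathcal K(x,x')=k(\ip x{x'})$. The power series $\vartheta(t)=\sum_r\vartheta_rt^r$ and $k(t)=\sum_rk_rt^r$ do not depend on the dimension, and satisfy $0\le k_r\le\vartheta_r$ and $\sum_rr^2\vartheta_r<\infty$. Moreover, $\vartheta_1>0$, $\vartheta$ is not affine, and $k$ is not constant.
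\end{assumption}

\begin{lemma}\label{lem:networks}
Consider a feedforward network in the NTK parametrization of \citet{plenk2026}, with any positive number of hidden layers, evaluated at $\sqrt d\,x$ for unit vectors $x\in\R^d$. Let the activation $\phi\in C^3$ be non-polynomial, with $\phi',\phi'',\phi'''$ bounded. Let all weight variances be positive, and the last-layer variances at most one. If $\phi$ is monotone or the hidden bias variances are positive, then Assumption~\ref{ass:kernel} holds.
\end{lemma}

The proof is in Appendix~\ref{app:kernels}. The lemma covers tanh, erf, softplus and GELU networks. The assumption remains true if $k$ is multiplied by a constant in $(0,1]$. It also remains true if $k$ is replaced by $\vartheta$, which is the effect of the modified initialization of \citet{he2020}.

\section{Theoretical results for a fixed network}

\subsection{Failure of the variance ordering}

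\begin{theorem}\label{thm:main}
Let $\beta>0$ and let Assumption~\ref{ass:kernel} hold. There are $c,C>0$ such that for every sufficiently large $N$, the unit sphere of $\R^N$ contains a labeled training set of at most $N$ points, and test points $e_0,e_1$, with the following properties.
\begin{enumerate}
\item[(a)] At $e_0$, the logits $g_{\Ens}$, $g_{\Lap}$ and $g_{\Post}$ have mean zero, and
\[
V_{\Lap}(e_0)\le C\,\frac{\log N}N,\qquad V_{\Post}(e_0)\le C\,\frac{\log N}N.
\]
However, as $N\to\infty$,
\[
V_{\Ens}(e_0)\to k(1)-k(0)>0,\qquad g_{\Ens}(e_0)\overset d\longrightarrow\mathcal N\bigl(0,k(1)-k(0)\bigr).
\]
\item[(b)] At $e_1$ we have $g_{\Lap}(e_1)\le-c\sqrt N$, and each of the events
\[
g_{\Post}(e_1)\le-c\sqrt N,\qquad g_{\Ens}(e_1)\ge c\sqrt N
\]
has probability at least $1-e^{-cN}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In part (a), the posterior becomes certain that the class probability at $e_0$ is $1/2$, while the ensemble members keep disagreeing about this probability by a constant amount. This does not contradict \eqref{eq:source}. Together with \eqref{eq:source}, it shows that $\Sigma_{\Ens}$ can underestimate the variance that it approximates by a factor of order $N/\log N$. By part (b), the Gaussian approximation can also predict a class that almost no ensemble member predicts.

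\subsection{The training set}\label{sec:construction}

The building block is a single input that carries $p$ positive and $q$ negative labels, with $p+q\ge1$. We call $(p,q)$ its \emph{type}. Its loss is $L(z):=p\ell(z)+q\ell(-z)$. For $\omega,\nu>0$, let $T$ be the inverse of $z\mapsto z+\omega L'(z)$. The map $T$ is increasing and $1$-Lipschitz. Define
\begin{equation}\label{eq:mu}
\mu_{\Ens}:=\E_{\eta\sim\mathcal N(0,\nu)}T(\eta),\qquad
\mu_{\Lap}:=T(0),\qquad
\mu_{\Post}:=\frac{\int z\,e^{-L(z)-z^2/(2\omega)}\,dz}{\int e^{-L(z)-z^2/(2\omega)}\,dz}.
\end{equation}
These are the three mean logits at an isolated input with prior variance $\omega$ and initialization variance $\nu$. After division by $\omega$, they are also the three means of the residual $-L'$. Write $\mu(p,q):=(\mu_{\Ens},\mu_{\Lap},\mu_{\Post})$.

\begin{lemma}\label{lem:span}
For all $\omega,\nu>0$, the vectors $\mu(p,q)$ span $\R^3$. In particular, there are three types $(p_j,q_j)$ and real numbers $c_j$ such that
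\begin{equation}\label{eq:signs}
\frac1\omega\sum_{j=1}^3c_j\,\mu(p_j,q_j)=(1,-1,-1).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:span}. We apply the lemma with $\omega:=(\vartheta(1)-\vartheta(0))/\beta$ and $\nu:=k(1)-k(0)$. Let $L_j$ be the loss of type $j$, and put $P:=\sum_j(p_j+q_j)$ and $m:=\lfloor N/(3P)\rfloor$. For a small constant $\delta>0$, define
\begin{equation}\label{eq:params}
A:=\frac{2\vartheta_1}{\vartheta'(1)},\qquad
a_j:=\frac{\delta c_j}{\sqrt m},\qquad
\varepsilon:=\frac{3\beta}{\delta\vartheta_1}\,\frac{\log m}{\sqrt m},\qquad
M:=\Bigl\lceil\frac{A\delta\sqrt m}{\varepsilon}\Bigr\rceil.
\end{equation}
Here $0<A<2$, because $\vartheta_1>0$ and $\vartheta$ is not affine. Also, $M$ has order $m/\log m$. Take orthonormal vectors $e_0$, $e_1$ and $e^\pm_{j,i}$, for $j\le3$ and $i\le m$. The training set has two parts.
\begin{itemize}
\item \emph{Background points.} Each input $x^\pm_{j,i}:=\pm a_je_1+\sqrt{1-a_j^2}\;e^\pm_{j,i}$ occurs $p_j$ times with label $\pm1$ and $q_j$ times with label $\mp1$.
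\item \emph{Two clusters.} Each input $x^\pm:=\sqrt{1-\varepsilon^2}\;e_0\pm\varepsilon e_1$ occurs $M$ times with label $\pm1$.
\end{itemize}
For large $N$ this gives $2Pm+2M\le N$ points in dimension $6m+2\le N$. Repeated inputs are only a convenience. For fixed $N$, the laws and moments in the theorem are continuous in the inputs, so the copies can be moved slightly apart.

The idea of the proof is as follows. By \eqref{eq:signs}, the background points push the slope of the logit along $e_1$ with a force of order $\sqrt m$. For the ensemble the force is positive. It gives both clusters a margin of order $\log m$, so their gradients become negligible. For the MAP and the posterior the force is negative. The clusters are just large enough to resist it, which keeps their margins bounded. They then act as $2M$ noisy observations of the logit at their midpoint $e_0$.

\section{Worst-case comparison of the ensemble with Bayesian methods}

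\subsection{Upper bounds for general kernels}

We now allow arbitrary kernels $\mathcal K\preceq\Theta$ with $\Theta(x,x)\le\beta s^2$ for all $x$. Thus $s$ bounds the prior standard deviation of the logits. Define the effective dimension
\[
\deff:=\tr\bigl[\Theta_{\bx,\bx}(\Theta_{\bx,\bx}+4\beta I)^{-1}\bigr]\le N.
\]

\begin{theorem}\label{thm:upper}
There is $C>0$, depending only on $\beta$, such that for every training set of $N\ge1$ points, every test point $x$, and $\bullet\in\{\Lap,\Post\}$,
\begin{align}
V_{\Ens}(x)&\le\inf_{\tau>0}\Bigl(e^\tau+(1+\beta)s^2\deff\,\frac{1+\tau}{\tau^2}\Bigr)V_\bullet(x),\label{eq:up1}\\
V_{\Ens}(x)&\le C(1+s)N\,V_\bullet(x),\label{eq:up2}\\
V_{\Ens}(x)&\le CN^2\,V_{\Post}(x),\label{eq:up3}\\
|\E g_{\Ens}(x)-\E g_\bullet(x)|&\le s\sqrt{(1+\beta)\deff}.\label{eq:up4}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For $N\ge8$, the choice $\tau=\frac12\log N$ bounds the factor in \eqref{eq:up1} by
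\begin{equation}\label{eq:up1N}
\sqrt N+4(1+\beta)\frac{Ns^2}{\log N}.
\end{equation}
Hence both parts of Theorem~\ref{thm:main} have the optimal order in $N$, for each network separately. The bounds \eqref{eq:up1} and \eqref{eq:up4} also give a positive result. At a fixed kernel scale, a large failure requires a large effective dimension, however many training points there are.

\subsection{Matching lower bounds at every kernel scale}

Let $\rho_\bullet(N,s)$ be the supremum of $V_{\Ens}(x)/V_\bullet(x)$ over all kernels $\mathcal K\preceq\Theta$ with $0<\Theta(x',x')\le\beta s^2$ for all $x'$, all training sets of at most $N$ points, and all test points $x$.

\begin{theorem}\label{thm:sharp}
Let $\beta>0$. There is $N_0$ such that for all $N\ge N_0$ and all $s\ge1$,
\[
\rho_{\Post}(N,s)\asymp\min\Bigl\{\frac{Ns^2}{\log N},\;Ns,\;N^2\Bigr\},\qquad
\rho_{\Lap}(N,s)\asymp\min\Bigl\{\frac{Ns^2}{\log N},\;Ns\Bigr\}.
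\]
The implied constants and $N_0$ depend only on $\beta$. The lower bounds hold already for linear kernels with $\mathcal K=\Theta$.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. For the exact posterior, each variance bound in Theorem~\ref{thm:upper} is therefore sharp in its own range: \eqref{eq:up1} for $1\le s\le\log N$, \eqref{eq:up2} for $\log N\le s\le N$, and \eqref{eq:up3} for $s\ge N$. For the Laplace variance there is no bound in terms of $N$ alone.

\section{Related Work}

The closest works are \citet{plenk2026}, whose model we use and who prove \eqref{eq:source}, and \citet{he2020}, who prove the exact ordering for squared loss. Regularizing towards a random anchor was studied by \citet{osband2018} and \citet{pearce2020}. The latter apply it to classification. They show that it gives the posterior mean and underestimates the posterior variance when the likelihood is Gaussian in the parameters. It is well known that randomized optimization does not sample non-Gaussian posteriors exactly \citep{bardsley2014}. We are not aware of earlier work that bounds the worst-case excess of ensemble variance for cross-entropy, from above or from below. For a different approximation, \citet{odgers2026} show that mean-field variational inference can overestimate predictive variance.

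\citet{kuss2005} observed that skewness can place the mode of a GP classification posterior far from its mean. Quantitative error bounds for the Laplace approximation \citep{spokoiny2022,katsevich2023} concern dimensions, or effective dimensions, that are small compared with the sample size. Our construction uses the same skewness when the dimension is proportional to the sample size. Lemma~\ref{lem:span} adds that the ensemble responds to skewness differently from both the mode and the posterior, so that it can be separated from the two at once.

Our upper bounds use the self-concordance property $|\ell'''|\le\ell''$ exploited by \citet{bach2010}, and classical functional inequalities \citep{brascamp1976,bakry2014}. Bounds by the dimension on the expected Bregman divergence between a log-concave sample and its mode appear in \citet{pereyra2019}. Lemma~\ref{lem:energy} is a bound of this kind between ensemble and posterior. The proof of \eqref{eq:up3} is a functional version of the fact that an isotropic convex body has radius at most of the order of its dimension \citep{kls1995}.

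\section{Conclusion}

For cross-entropy, the ordering between ensemble and posterior uncertainty holds for the Gaussian approximations but not for the exact ensemble. For a fixed smooth network the worst-case variance ratio has order $N/\log N$, and over all kernels its order relative to the exact posterior is $N^2$. These are worst-case results for two classes, and our examples use an input dimension proportional to $N$. We leave open the sharp ratio in fixed input dimension, and its size for data sampled from a fixed distribution.

\begin{thebibliography}{99}
\small
\bibitem[Bach(2010)]{bach2010} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem[Bakry et~al.(2014)]{bakry2014} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Bardsley et~al.(2014)]{bardsley2014} J.~M. Bardsley, A.~Solonen, H.~Haario, and M.~Laine. Randomize-then-optimize: A method for sampling from posterior distributions in nonlinear inverse problems. \emph{SIAM Journal on Scientific Computing}, 36, 2014.
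\bibitem[Brascamp and Lieb(1976)]{brascamp1976} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.
\bibitem[He et~al.(2020)]{he2020} B.~He, B.~Lakshminarayanan, and Y.~W. Teh. Bayesian deep ensembles via the neural tangent kernel. \emph{NeurIPS}, 2020.
\bibitem[Jacot et~al.(2018)]{jacot2018} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Kannan et~al.(1995)]{kls1995} R.~Kannan, L.~Lov\'asz, and M.~Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete \& Computational Geometry}, 13, 1995.
\bibitem[Katsevich(2023)]{katsevich2023} A.~Katsevich. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew correction. arXiv:2306.07262, 2023.
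\bibitem[Kuss and Rasmussen(2005)]{kuss2005} M.~Kuss and C.~E. Rasmussen. Assessing approximate inference for binary Gaussian process classification. \emph{Journal of Machine Learning Research}, 6, 2005.
\bibitem[Lakshminarayanan et~al.(2017)]{lakshminarayanan2017} B.~Lakshminarayanan, A.~Pritzel, and C.~Blundell. Simple and scalable predictive uncertainty estimation using deep ensembles. \emph{NeurIPS}, 2017.
\bibitem[Lee et~al.(2019)]{lee2019} J.~Lee, L.~Xiao, S.~S. Schoenholz, Y.~Bahri, R.~Novak, J.~Sohl-Dickstein, and J.~Pennington. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem[Odgers et~al.(2026)]{odgers2026} J.~Odgers, B.~Riegler, S.~Swaroop, and V.~Fortuin. Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745, 2026.
\bibitem[Osband et~al.(2018)]{osband2018} I.~Osband, J.~Aslanides, and A.~Cassirer. Randomized prior functions for deep reinforcement learning. \emph{NeurIPS}, 2018.
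\bibitem[Pearce et~al.(2020)]{pearce2020} T.~Pearce, F.~Leibfried, A.~Brintrup, M.~Zaki, and A.~Neely. Uncertainty in neural networks: Approximately Bayesian ensembling. \emph{AISTATS}, 2020.
\bibitem[Pereyra(2019)]{pereyra2019} M.~Pereyra. Revisiting maximum-a-posteriori estimation in log-concave models. \emph{SIAM Journal on Imaging Sciences}, 12, 2019.
\bibitem[Plenk et~al.(2026)]{plenk2026} J.~Plenk, S.~Calvo-Ordo\~nez, \'A.~Cartea, Y.~Gal, M.~van~der Wilk, and K.~Ciosek. The neural tangent kernel for classification. arXiv:2605.17606, 2026.
\bibitem[Rasmussen and Williams(2006)]{rasmussen2006} C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
\bibitem[Spokoiny(2022)]{spokoiny2022} V.~Spokoiny. Dimension free non-asymptotic bounds on the accuracy of high dimensional Laplace approximation. arXiv:2204.11038, 2022.
\end{thebibliography}

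\appendix

\section{The kernels of feedforward networks}\label{app:kernels}

\begin{proof}[Proof of Lemma~\ref{lem:networks}]
Let $v_{w,l}$ and $v_{b,l}$ be the initialization variances in layer $l$. As functions of $t=\ip x{x'}$, the kernels follow the standard recursion \citep{jacot2018,lee2019}. It starts from $k^{(1)}(t)=v_{w,1}t+v_{b,1}$ and $\vartheta^{(1)}(t)=t+1$, and continues with
\[
k^{(l+1)}=v_{w,l+1}D^{(l)}_\phi+v_{b,l+1},\qquad
\vartheta^{(l+1)}=D^{(l)}_\phi+1+v_{w,l+1}D^{(l)}_{\phi'}\,\vartheta^{(l)}.
\]
Here $D^{(l)}_h(t)=\sum_r\hat h_r^2\,\bigl(k^{(l)}(t)/k^{(l)}(1)\bigr)^r$, where the $\hat h_r$ are the orthonormal Hermite coefficients of $u\mapsto h(k^{(l)}(1)^{1/2}u)$. For $h\in\{\phi,\phi'\}$ the derivative $h''$ is bounded, so $\sum_rr^2\hat h_r^2<\infty$. By induction, all these functions are power series with nonnegative coefficients and finite second derivative at $1$.

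Since $\phi$ is not a polynomial, $\hat\phi_r\ne0$ for some $r\ge2$. By induction, $k^{(l)}$ is not constant and $D^{(l)}_\phi$ is not affine. Hence $\vartheta$ is not affine. Next, $D^{(l)}_{\phi'}(0)>0$. For monotone $\phi$ this holds because $\phi'$ has nonzero Gaussian mean, and for positive bias variance it holds because $k^{(l)}(0)>0$. Thus the linear coefficient of $\vartheta^{(l)}$ is positive for every $l$. Finally, last-layer variances of at most one give $k_r\le\vartheta_r$.
\end{proof}

\section{Properties shared by the three predictors}\label{app:common}

Each argument involves only finitely many inputs. On these, choose features $\psi(x)\in\R^D$ with $\ip{\psi(x)}{\psi(x')}=\Theta(x,x')/\beta$, and write $\psi_i:=\psi(\bx_i)$. With a single test point we can take $D\le N+1$. As $\mathcal K\preceq\Theta$, we can write $f_0(x)=\ip{\psi(x)}\xi$ for a centered Gaussian vector $\xi$ with $\Cov\xi\preceq\beta I$. Define
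\[
U(w):=\frac12\norm w^2+\sum_i\ell(y_i\ip{\psi_i}w),\qquad
H(w):=\nabla^2U(w)=I+\sum_i\ell''(\ip{\psi_i}w)\,\psi_i\psi_i^\top.
\]
We used that $\ell''$ is even. For each $\bullet\in\{\Ens,\Lap,\Post\}$ we have $g_\bullet(x)=\ip{\psi(x)}{W_\bullet}$, where
\[
W_{\Ens}:=(\nabla U)^{-1}(\xi),\qquad W_{\Lap}:=(\nabla U)^{-1}(0),\qquad W_{\Post}\text{ has density proportional to }e^{-U}.
\]

\begin{lemma}\label{lem:common}
Let $\bullet\in\{\Ens,\Lap,\Post\}$, and write $W:=W_\bullet$, $g:=g_\bullet$ and $\bar g:=\E g$.
\begin{enumerate}
\item[(i)] $\E\nabla U(W)=0$. Consequently, $\beta\bar g(x)=\sum_i\Theta(x,\bx_i)\,y_i\,\E\sigma(-y_ig(\bx_i))$.
\item[(ii)] $\E\exp\ip v{W-\E W}\le\exp\bigl((1+\beta)\norm v^2/2\bigr)$ for all $v\in\R^D$.
\item[(iii)] For all $\alpha\in\R^N$,
\[
\frac{V_\bullet(x)}\beta\le\E\bigl[\psi(x)^\top H(W)^{-1}\psi(x)\bigr]
\le\Bigl\lVert\psi(x)-\sum_i\alpha_i\psi_i\Bigr\rVert^2+\sum_i\alpha_i^2\,\E\frac1{\ell''(g(\bx_i))}.
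\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\E\xi=0$ for the ensemble and from integration by parts for the posterior. Parts (i) and (ii) are trivial for $W_{\Lap}$.

The map $\xi\mapsto W_{\Ens}$ has Jacobian $H(W_{\Ens})^{-1}\preceq I$. Gaussian concentration therefore gives (ii) for the ensemble. For the posterior, (ii) is the concentration inequality for a density $e^{-U}$ with $\nabla^2U\succeq I$ \citep[Chapter~5]{bakry2014}.

For $W_{\Lap}$, the first inequality in (iii) is an equality, by the Woodbury identity. For $W_{\Post}$ it is the inequality $\Var h(W)\le\E[\nabla h^\top(\nabla^2U)^{-1}\nabla h]$ of \citet{brascamp1976}. For $W_{\Ens}$, the Gaussian Poincar\'e inequality gives $V_{\Ens}(x)\le\beta\,\E\norm{H(W)^{-1}\psi(x)}^2$, and $H^{-2}\preceq H^{-1}$.

For the second inequality, put $h_i:=\ell''(g(\bx_i))$. By Cauchy--Schwarz, every $v$ satisfies
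\[
\ip{\psi(x)}v^2\le\Bigl(\Bigl\lVert\psi(x)-\sum_i\alpha_i\psi_i\Bigr\rVert^2+\sum_i\frac{\alpha_i^2}{h_i}\Bigr)\Bigl(\norm v^2+\sum_ih_i\ip{\psi_i}v^2\Bigr).
\]
The last factor is $v^\top H(W)v$. Take $v=H(W)^{-1}\psi(x)$.
\end{proof}

Note that $1/\ell''(z)=2+2\cosh z$. By (ii), $\E[1/\ell''(g(x))]$ is therefore bounded whenever $|\bar g(x)|$ and $\norm{\psi(x)}$ are bounded.

\section{Proof for a single input}\label{app:span}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $\mathcal S\subseteq\R^3$ be the span, which is closed. First consider the type $(2h,h)$ as $h\to\infty$. Its loss is $hL$, with $L'=3\sigma-2$. At $z_0:=\log2$ we have $L'(z_0)=0$, $L''(z_0)=2/3$ and $L'''(z_0)=-2/9$.

The point $T(b)$ lies between $z_0$ and $b$. By the mean value theorem, there is $\zeta$ between $z_0$ and $T(b)$ with
\[
T(b)-z_0=\frac{b-z_0}{1+\omega hL''(\zeta)}.
\]
Thus $h(T(b)-z_0)\to3(b-z_0)/(2\omega)$, and the left side is bounded in absolute value by a constant times $|b-z_0|e^{|b|}$. By dominated convergence, both $\mu_{\Ens}$ and $\mu_{\Lap}$ equal $z_0-3z_0/(2\omega h)+o(1/h)$.

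Now let $z$ have density proportional to $e^{-hL(z)-z^2/(2\omega)}$, and put $t:=z-z_0$. Laplace's method gives $h\,\E t^2\to1/L''(z_0)=3/2$ and $\E|t|^3=O(h^{-3/2})$. Integration by parts gives $h\,\E L'(z)=-\E z/\omega$. Inserting the globally valid expansion $L'(z)=\frac23t-\frac19t^2+O(|t|^3)$, we find $\frac23h\,\E t=\frac16-z_0/\omega+o(1)$. Altogether,
\[
\mu(2h,h)=\Bigl(z_0-\frac{3z_0}{2\omega h}\Bigr)(1,1,1)+\frac1{4h}(0,0,1)+o(1/h).
\]
Letting $h\to\infty$ shows that $(1,1,1)\in\mathcal S$. Subtracting the first term and multiplying by $4h$ then shows that $(0,0,1)\in\mathcal S$.

It remains to find a type with $\mu_{\Ens}\ne\mu_{\Lap}$. For the type $(1,0)$, the map $T$ is the inverse of $G(z):=z+\omega\sigma(z)-\omega$, and $z^*:=T(0)>0$. The function $\sigma'$ is even and strictly decreasing on $[0,\infty)$. Hence for $r>0$,
\[
G(z^*+r)+G(z^*-r)=\omega\int_0^r\bigl(\sigma'(z^*+u)-\sigma'(z^*-u)\bigr)\,du<0.
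\]
Given $b>0$, take $r=T(b)-z^*$. Then $G(z^*-r)<-b$, which means $T(b)+T(-b)>2T(0)$. Averaging over the symmetric variable $\eta$ gives $\mu_{\Ens}>\mu_{\Lap}$.
\end{proof}

\section{Proof for a fixed network}\label{app:main}

We prove Theorem~\ref{thm:main} for the training set of Section~\ref{sec:construction}. We first express the mean logits through mean residuals. We then evaluate the residuals of the background points, and finally treat the clusters. Asymptotic notation refers to $m\to\infty$ with $\delta$ fixed.

The power series $\vartheta$ and $k$ define kernels $\mathcal K\preceq\Theta$ on the whole unit ball. This lets us use $0$ and $\pm a_je_1$ as auxiliary test points, without changing the predictors on the sphere. In the first two subsections, $g=g_\bullet$ is any of the three predictors.

\subsection{The mean logits}

Let $R$ be the orthogonal map that fixes $e_0$, negates $e_1$, and swaps $e^+_{j,i}$ with $e^-_{j,i}$. The training set is invariant under $(x,y)\mapsto(Rx,-y)$, so $g$ and $-g\circ R$ have the same law. In particular, $\bar g(e_0)=\bar g(0)=0$. The law of $g$ is also invariant under permutations of the index $i$. Define
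\[
r_j:=-\E L_j'\bigl(g(x^+_{j,i})\bigr),\qquad r_0:=\E\sigma\bigl(-g(x^+)\bigr),\qquad\Gamma:=\sum_{j=1}^3c_jr_j.
\]
We have $|r_j|\le P$ and $0\le r_0\le1$. For $x$ in the unit disc spanned by $e_0$ and $e_1$, Lemma~\ref{lem:common}(i) reads
\[
\beta\bar g(x)=m\sum_{j=1}^3r_j\bigl[\vartheta(a_j\ip x{e_1})-\vartheta(-a_j\ip x{e_1})\bigr]
+Mr_0\bigl[\vartheta(\ip x{x^+})-\vartheta(\ip x{x^-})\bigr].
\]
We insert the expansions
\[
\vartheta(t)-\vartheta(-t)=2\vartheta_1t+O(|t|^3),\qquad
\vartheta(1)-\vartheta(1-2\varepsilon^2)=2\vartheta'(1)\varepsilon^2+O(\varepsilon^4),
\]
together with $M\varepsilon=A\delta\sqrt m\,(1+o(1))$ and \eqref{eq:params}. This gives
\begin{align}
\bar g(a_je_1)&=\frac{2\vartheta_1\delta^2c_j}\beta\,(\Gamma+Ar_0)+o(1),\label{eq:meanA}\\
\bar g(x^+)&=6\log m\,\bigl(\Gamma+2r_0+o(1)\bigr),\label{eq:meanB}\\
\bar g(e_1)&=\frac{2\vartheta_1\delta\sqrt m}\beta\,\bigl(\Gamma+Ar_0+o(1)\bigr).\label{eq:meanC}
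\end{align}

\subsection{The background points}

\begin{lemma}\label{lem:force}
If $\delta$ is small enough, then for all large $m$ we have $\Gamma\in[\frac12,\frac32]$ for the ensemble, and $\Gamma\in[-\frac32,-\frac12]$ for the MAP and for the posterior.
\end{lemma}

\begin{proof}
Fix $j$ and define
\[
b:=g(a_je_1),\qquad z_i:=g(x^+_{j,i}),\qquad u_i:=\psi(x^+_{j,i})-\psi(a_je_1).
\]
The points $x^+_{j,i}$ and $a_je_1$ have the same inner product with every point orthogonal to $e^+_{j,i}$. Hence $u_i$ is orthogonal to $\psi(a_je_1)$ and to the features of all training inputs other than $x^+_{j,i}$. In particular, the $u_i$ are mutually orthogonal. Their squared norm is $\omega_j:=(\vartheta(1)-\vartheta(a_j^2))/\beta$. Likewise, $\eta_i:=f_0(x^+_{j,i})-f_0(a_je_1)$ is centered Gaussian with variance $\nu_j:=k(1)-k(a_j^2)$. We have $(\omega_j,\nu_j)\to(\omega,\nu)$.

Taking the inner product of $\E\nabla U(W)=0$ with $u_i$ gives
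\begin{equation}\label{eq:cavity}
\E z_i-\E b=\omega_jr_j.
\end{equation}
By \eqref{eq:meanA} and \eqref{eq:cavity}, $\E z_i=O(1)$, and so $\E[1/\ell''(z_i)]=O(1)$. Apply Lemma~\ref{lem:common}(iii) at $a_je_1$, with weight $1/m$ on one copy of each of $x^+_{j,1},\dots,x^+_{j,m}$ and weight zero elsewhere. It gives $V_\bullet(a_je_1)\le\beta\omega_j/m+O(1/m)$. Thus $\Var b\to0$, and \eqref{eq:meanA} implies
\begin{equation}\label{eq:bsmall}
\E|b|\le C_0\delta^2+o(1),
\end{equation}
where $C_0$ does not depend on $\delta$.

Let $T_j$ and $\tilde\mu_\bullet$ be the map and the means from \eqref{eq:mu} for type $j$ and the parameters $(\omega_j,\nu_j)$. We claim that
\begin{equation}\label{eq:claim}
|\E z_i-\tilde\mu_\bullet|\le\E|b|.
\end{equation}
For the ensemble, the inner product of $\nabla U(W)=\xi$ with $u_i$ gives $z_i+\omega_jL_j'(z_i)=b+\eta_i$. So $z_i=T_j(b+\eta_i)$, and $|z_i-T_j(\eta_i)|\le|b|$. The same holds for the MAP with $\eta_i=0$.

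For the posterior, condition on the component of $W$ orthogonal to $u_i$. This fixes $b$ and all other training logits. The conditional density of $z_i$ is proportional to $\exp(-L_j(z)-(z-b)^2/(2\omega_j))$. The derivative of its mean with respect to $b$ is its variance divided by $\omega_j$. By the Brascamp--Lieb inequality this lies in $[0,1]$, which proves \eqref{eq:claim}.

By \eqref{eq:cavity} and \eqref{eq:claim}, $|\omega_jr_j-\tilde\mu_\bullet|\le2\E|b|$. The means \eqref{eq:mu} are continuous in $(\omega,\nu)$. It now follows from \eqref{eq:bsmall} and \eqref{eq:signs} that $\Gamma$ differs from the corresponding entry of $(1,-1,-1)$ by at most $C_1\delta^2+o(1)$, where $C_1$ does not depend on $\delta$. Choose $\delta$ with $C_1\delta^2\le1/4$.
\end{proof}

From now on $\delta$ is fixed as in Lemma~\ref{lem:force}.

\subsection{The clusters under the MAP and the posterior}

Let $\bullet\in\{\Lap,\Post\}$. We show that $\bar g(x^+)=O(1)$. By Lemma~\ref{lem:common}(ii), the fluctuations of $g(x^+)$ are bounded in probability. If $\bar g(x^+)\to+\infty$ along a subsequence, then $r_0\to0$. Since $\Gamma\le-\frac12$, the right side of \eqref{eq:meanB} is then eventually negative, a contradiction. If $\bar g(x^+)\to-\infty$ along a subsequence, then $r_0\to1$. Since $\Gamma\ge-\frac32$, the right side is eventually positive, again a contradiction.

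It follows that $\E[1/\ell''(g(x^\pm))]=O(1)$. Moreover,
\[
\beta\Bigl\lVert\psi(e_0)-\frac{\psi(x^+)+\psi(x^-)}2\Bigr\rVert^2
=\frac32\vartheta(1)-2\vartheta\bigl(\sqrt{1-\varepsilon^2}\bigr)+\frac12\vartheta(1-2\varepsilon^2)=O(\varepsilon^4),
\]
because the terms of order $1$ and $\varepsilon^2$ cancel and $\vartheta''(1)<\infty$. Apply Lemma~\ref{lem:common}(iii) with weight $1/(2M)$ on each of the $2M$ cluster points. We obtain
\[
V_\bullet(e_0)=O\Bigl(\varepsilon^4+\frac1M\Bigr)=O\Bigl(\frac{\log N}N\Bigr).
\]

Since $\bar g(x^+)$ is bounded, \eqref{eq:meanB} also gives $r_0=-\Gamma/2+o(1)$. The bracket in \eqref{eq:meanC} is therefore $(1-A/2)\Gamma+o(1)$. As $A<2$ and $\Gamma\le-\frac12$, we get $\bar g(e_1)\le-c'\sqrt N$ for some $c'>0$. For the posterior, the probability bound in part (b) follows from Lemma~\ref{lem:common}(ii).

\subsection{The clusters under the ensemble}

Let $g=g_{\Ens}$. Now $\Gamma\ge\frac12$ and $r_0\ge0$. Equation \eqref{eq:meanC} gives $\bar g(e_1)\ge c'\sqrt N$, and Lemma~\ref{lem:common}(ii) completes the proof of part (b).

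Equation \eqref{eq:meanB} gives $\bar g(x^+)\ge2\log m$ for large $m$. By Lemma~\ref{lem:common}(ii) and symmetry,
\[
\E\Bigl[\bigl(M\sigma(\mp g(x^\pm))\bigr)^2\Bigr]\le M^2\,\E e^{-2g(x^+)}=O(M^2m^{-4})\to0.
\]
So the contribution of the clusters to \eqref{eq:ens} tends to zero in $L^2$. Every background point has inner product zero with both $e_0$ and $0$. Subtracting \eqref{eq:ens} at these two points therefore gives
\[
g(e_0)-g(0)-\bigl(f_0(e_0)-f_0(0)\bigr)\to0\quad\text{in }L^2.
\]
Next, $g(0)\to0$ in $L^2$. Indeed, $\bar g(0)=0$, and $\Var g(a_1e_1)\to0$ by the proof of Lemma~\ref{lem:force}. By Lemma~\ref{lem:common}(ii), also
\[
\Var\bigl(g(0)-g(a_1e_1)\bigr)\le(1+\beta)\norm{\psi(0)-\psi(a_1e_1)}^2\to0.
\]
Hence $g(e_0)$ is within $o(1)$ in $L^2$ of $f_0(e_0)-f_0(0)\sim\mathcal N(0,k(1)-k(0))$. This proves part (a), and with it Theorem~\ref{thm:main}.\qed

\section{Proofs of the upper bounds}\label{app:upper}

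Fix $\bullet\in\{\Lap,\Post\}$ and a test point $x$, and take $D\le N+1$. Write $\psi:=\psi(x)$. Let $X:=W_{\Ens}$ and $Y:=W_\bullet$ be independent, and put $\bar H:=\E H(Y)$. Then
\begin{equation}\label{eq:CR}
V_\bullet(x)\ge\beta\,\psi^\top\bar H^{-1}\psi.
\end{equation}
For $\bullet=\Lap$ this is an equality. For $\bullet=\Post$, integration by parts gives $\E[\nabla U(Y)(Y-\E Y)^\top]=I$ and $\E[\nabla U(Y)\nabla U(Y)^\top]=\bar H$. Cauchy--Schwarz then gives the Cram\'er--Rao bound $\Cov Y\succeq\bar H^{-1}$.

\subsection{The divergence between ensemble and posterior}

Put $\kappa(w):=\nabla U(w)-w$, and define $J(w,w'):=\ip{\kappa(w)-\kappa(w')}{w-w'}$. Write $z_i:=y_i\ip{\psi_i}X$ and $\zeta_i:=y_i\ip{\psi_i}Y$, and let $\chi(t):=t^2/(1+|t|)$. From $|\ell'''|\le\ell''$ we get $\ell''(\zeta+t)\ge e^{-|t|}\ell''(\zeta)$. Integrating this, and using $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, gives
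\begin{equation}\label{eq:Jlower}
J(X,Y)=\sum_i\bigl(\ell'(z_i)-\ell'(\zeta_i)\bigr)(z_i-\zeta_i)\ge\sum_i\ell''(\zeta_i)\,\chi(z_i-\zeta_i)\ge0.
\end{equation}

\begin{lemma}\label{lem:energy}
$\E J(X,Y)+\norm{\E X-\E Y}^2\le(1+\beta)\deff$.
\end{lemma}

\begin{proof}
Define $\gamma(W):=\E\ip{\kappa(W)}{W-\E W}$. By Lemma~\ref{lem:common}(i), $\E\kappa(X)=-\E X$ and $\E\kappa(Y)=-\E Y$. Expanding $J$ and using independence gives
\[
\E J(X,Y)+\norm{\E X-\E Y}^2=\gamma(X)+\gamma(Y).
\]
Let $S:=\frac14\sum_i\psi_i\psi_i^\top$. Then $I\preceq H(w)\preceq I+S$ for all $w$, and $\tr[I-(I+S)^{-1}]=\deff$.

For $\bullet=\Lap$ we have $\gamma(Y)=0$. For $\bullet=\Post$, integration by parts and the Cram\'er--Rao bound give $\gamma(Y)=D-\tr\Cov Y\le\deff$.

Let $(\xi',X')$ be an independent copy of $(\xi,X)$, so that $\gamma(X)=\frac12\E J(X,X')$. Let $B$ be the average of $H-I$ over the segment from $X'$ to $X$. Then $0\preceq B\preceq S$ and $\xi-\xi'=(I+B)(X-X')$. Hence $J(X,X')=(\xi-\xi')^\top B(I+B)^{-2}(\xi-\xi')$, where
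\[
B(I+B)^{-2}\preceq I-(I+B)^{-1}\preceq I-(I+S)^{-1}.
\]
The last matrix is deterministic and $\Cov(\xi-\xi')\preceq2\beta I$. Thus $\gamma(X)\le\beta\deff$.
\end{proof}

Since $\norm\psi\le s$ and $J\ge0$, the lemma implies \eqref{eq:up4}.

\subsection{The bound in terms of the effective dimension}

\begin{proof}[Proof of \eqref{eq:up1}]
Fix $\tau>0$. If $|z_i-\zeta_i|\le\tau$, then $\ell''(\zeta_i)\le e^\tau\ell''(z_i)$. By \eqref{eq:Jlower}, the sum of $\ell''(\zeta_i)$ over all other indices is at most $J(X,Y)/\chi(\tau)$. Also, $\psi_i\psi_i^\top\preceq s^2I\preceq s^2H(X)$. Therefore
\[
H(Y)\preceq\Bigl(e^\tau+\frac{s^2J(X,Y)}{\chi(\tau)}\Bigr)H(X).
\]
Average over $Y$ with $X$ fixed, and invert:
\[
H(X)^{-1}\preceq\Bigl(e^\tau+\frac{s^2\,\E[J(X,Y)\mid X]}{\chi(\tau)}\Bigr)\bar H^{-1}.
\]
By Lemma~\ref{lem:common}(iii), $V_{\Ens}(x)\le\beta\,\E[\psi^\top H(X)^{-1}\psi]$. The claim now follows from Lemma~\ref{lem:energy} and \eqref{eq:CR}.
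\end{proof}

\subsection{The bound that is linear in the kernel scale}

\begin{lemma}\label{lem:cheeger}
Let $z$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector. Then for every $\zeta\in\R$,
\[
\Var z\le36(1+\Lambda)\,\E\chi(z-\zeta).
\]
\end{lemma}

\begin{proof}
We use the Gaussian Cheeger inequality, a consequence of Gaussian isoperimetry \citep[Chapter~8]{bakry2014}. It states that a locally Lipschitz function $G$ with median zero satisfies $\E|G|\le\sqrt{\pi/2}\;\E\norm{\nabla G}$.

Let $z_*$ be a median of $z$, and put $r:=|z-z_*|$. Apply the inequality to the two functions $G=(\pm(z-z_*)-1)_+^2$ and add the results. This gives $\E(r-1)_+^2\le\sqrt{2\pi}\,\Lambda\,\E(r-1)_+$. We also have
\[
r^2\le2\min(r,1)^2+2(r-1)_+^2,\qquad\min(r,1)^2\le2\chi(r),\qquad(r-1)_+\le\chi(r).
\]
Hence $\Var z\le\E r^2\le6(1+\Lambda)\,\E\chi(z-z_*)$.

The function $\chi$ is even and convex with $\chi(2t)\le4\chi(t)$, so $\chi(a+b)\le2\chi(a)+2\chi(b)$. With probability at least $1/2$ we have $|z-\zeta|\ge|z_*-\zeta|$, so $\chi(z_*-\zeta)\le2\E\chi(z-\zeta)$. Thus $\E\chi(z-z_*)\le6\,\E\chi(z-\zeta)$.
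\end{proof}

\begin{proof}[Proof of \eqref{eq:up2}]
By Cauchy--Schwarz and \eqref{eq:CR},
\[
V_{\Ens}(x)=\E\ip\psi{X-\E X}^2\le\psi^\top\bar H^{-1}\psi\;\tr(\bar H\Cov X)\le\frac{V_\bullet(x)}\beta\tr(\bar H\Cov X).
\]
We have $\tr\Cov X\le\E\norm{X-W_{\Lap}}^2\le\E\norm\xi^2\le\beta D$. Each $z_i$ is a $\sqrt\beta s$-Lipschitz function of a standard Gaussian vector. Apply Lemma~\ref{lem:cheeger} conditionally on $Y$, with $\zeta=\zeta_i$, and then use \eqref{eq:Jlower}:
\[
\tr(\bar H\Cov X)=\tr\Cov X+\sum_i\E\ell''(\zeta_i)\Var z_i\le\beta D+36(1+\sqrt\beta s)\,\E J(X,Y).
\]
Lemma~\ref{lem:energy} finishes the proof.
\end{proof}

\subsection{The bound that is independent of the kernel}

\begin{proof}[Proof of \eqref{eq:up3}]
Let $Y=W_{\Post}$, with density $p$. Fix $w\in\R^D$ and define
\[
\Delta:=U(w)-\min U,\qquad\lambda:=\frac1{D+\Delta+1},\qquad Y':=(1-\lambda)Y+\lambda w.
\]
For $y'=(1-\lambda)y+\lambda w$, convexity gives $U(y')\le U(y)+\lambda\Delta$. The density of $Y'$ at $y'$ is therefore
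\[
(1-\lambda)^{-D}p(y)\le\Bigl(1+\frac1{D+\Delta}\Bigr)^De^{\lambda\Delta}\,p(y')\le3p(y').
\]
It follows that
\[
\lambda^2\ip\psi{w-\E Y}^2=\bigl(\E\ip\psi{Y'-\E Y}\bigr)^2\le\E\ip\psi{Y'-\E Y}^2\le\frac3\beta V_{\Post}(x).
\]
For $w=X$, convexity gives $\Delta\le\ip\xi{X-W_{\Lap}}\le\norm\xi^2$. Hence
\[
V_{\Ens}(x)\le\E\ip\psi{X-\E Y}^2\le\frac3\beta\,\E\bigl(D+1+\norm\xi^2\bigr)^2\,V_{\Post}(x)\le CN^2V_{\Post}(x).\qedhere
\]
\end{proof}

\section{Proofs of the lower bounds at every kernel scale}\label{app:sharp}

The upper bounds in Theorem~\ref{thm:sharp} follow from \eqref{eq:up1N}, \eqref{eq:up2} and \eqref{eq:up3}. For the lower bounds we specify the features $\psi$ directly and take $\xi\sim\mathcal N(0,\beta I)$. This corresponds to the linear kernel $\mathcal K=\Theta$ on the inputs $\sqrt\beta\,\psi$. All constants in this section depend only on $\beta$.

\subsection{The construction}

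Apply Lemma~\ref{lem:span} with $\omega=1/4$ and $\nu=\beta/4$. Let $L_j$, $T_j$ and $c_j$ belong to the resulting types, and put $P:=\sum_j(p_j+q_j)$. Define
\[
m:=\Bigl\lfloor\frac N{P+2}\Bigr\rfloor,\qquad a_j:=\frac{c_j}{\sqrt m},\qquad C_2:=1+4\sum_jc_j^2,\qquad\lambda_0:=\frac m{4C_2(s+\log m)}.
\]
Set $\lambda:=\lfloor\lambda_0\rfloor$ if $\lambda_0\ge1$, and $\lambda:=\lambda_0$ otherwise. Then $\lambda_0/2\le\lambda\le\lambda_0$. Put $M:=\lceil\lambda\rceil\le m$ and $\varepsilon:=\sqrt m/\lambda$.

Let $e_0,e_1,e_{j,i}$, for $j\le3$ and $i\le m$, be an orthonormal basis. The background features are $\frac12e_{j,i}+a_je_1$, each with labels of type $j$. The cluster features are $\frac s2e_0\pm\varepsilon e_1$, each with $M$ labels $\pm1$. The test feature is $\frac s2e_0$, and we omit the test point from the notation.

There are $Pm+2M\le N$ training points. For large $m$, uniformly in $s\ge1$, we have $|a_j|\le1/2$ and $\varepsilon\le8C_2(s+\log m)/\sqrt m\le s/2$. Thus all features have norm at most $s$.

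Write $t:=\frac s2w_0$ for the test logit, and $z:=\varepsilon w_1$. The loss of the two clusters is $M[\ell(z+t)+\ell(z-t)]$. In particular, $U$ is even in $w_0$, so $t$ has mean zero for all three predictors.

\subsection{The ensemble variance}

Let $w=W_{\Ens}$ and $\eta_{j,i}:=\xi_{j,i}/2\sim\mathcal N(0,\beta/4)$. The coordinate $(j,i)$ of $\nabla U(w)=\xi$ says that the corresponding background logit is $T_j(a_jw_1+\eta_{j,i})$. Define $F_j(b):=-L_j'(T_j(b))=4(T_j(b)-b)$. This function is nonincreasing, $4$-Lipschitz, and bounded in absolute value by $P$. As $\ell'<0$, the coordinate $1$ of the same equation gives
\[
w_1-\sum_{j,i}a_j\bigl[F_j(a_jw_1+\eta_{j,i})-F_j(\eta_{j,i})\bigr]\ge Z:=\xi_1+\sum_{j,i}a_jF_j(\eta_{j,i}).
\]
By \eqref{eq:signs}, $\E Z=\sqrt m$. Also, $\Var Z\le\beta+P^2\sum_jc_j^2$. So for large $m$, the event $Z\ge\sqrt m/2$ has probability at least $1/2$. The left side above is an increasing $C_2$-Lipschitz function of $w_1$ that vanishes at zero. On this event, therefore,
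\[
z=\varepsilon w_1\ge\frac m{2C_2\lambda}\ge2(s+\log m).
\]
The coordinate $0$ reads
\[
w_0+\frac{sM}2\bigl[\ell'(z+t)-\ell'(z-t)\bigr]=\xi_0.
\]
Both terms on the left have the sign of $w_0$, so $|w_0|\le|\xi_0|$. Suppose in addition that $1\le|\xi_0|\le2$. Then $|t|\le s$, and
\[
|w_0-\xi_0|\le\frac{sM}2e^{-z+s}\le\frac{se^{-s}}{2m}\le\frac12.
\]
Hence $|t|\ge s/4$. Since $\xi_0$ is independent of $Z$, we conclude that
\begin{equation}\label{eq:linEns}
V_{\Ens}\ge\frac{s^2}{32}\,\mathbb P(1\le|\xi_0|\le2)=cs^2.
\end{equation}

\subsection{The Laplace and posterior variances}

We eliminate the coordinates $w_{j,i}$, by minimization for the MAP and by integration for the posterior. A background input of type $j$ then contributes $\Psi_j(a_jw_1)$, where respectively
\[
\Psi_j(b):=\min_u\bigl[L_j(u)+2(u-b)^2\bigr]\qquad\text{or}\qquad\Psi_j(b):=-\log\int e^{-L_j(u)-2(u-b)^2}\,du.
\]
Both functions are smooth and convex, the second because marginals of log-concave functions are log-concave. In both cases $\Psi_j'(0)=-4\mu_\bullet(p_j,q_j)$. Up to an additive constant, the remaining potential is
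\[
Q(z,t):=G(z)+\frac{2t^2}{s^2}+M\bigl[\ell(z+t)+\ell(z-t)\bigr],\qquad
G(z):=\frac{z^2}{2\varepsilon^2}+m\sum_j\Psi_j\Bigl(\frac{a_jz}\varepsilon\Bigr).
\]
The function $G$ is convex, and \eqref{eq:signs} gives $G'(0)=\sqrt m/\varepsilon=\lambda$ in both cases.

\paragraph{Laplace variance.}
The MAP has $t=0$ and $G'(z)=2M\sigma(-z)$. Since $\partial_zQ(0,0)=\lambda-M\le0$, it has $z\ge0$. Hence $2M\ell''(z)=\sigma(z)G'(z)\ge\lambda/2$. The test feature is the average of the cluster features, so Lemma~\ref{lem:common}(iii) gives
\begin{equation}\label{eq:linLap}
V_{\Lap}\le\frac\beta{2M\ell''(z)}\le\frac{2\beta}\lambda.
\end{equation}

\paragraph{Posterior variance.}
Assume $\lambda_0\ge1$, so that $M=\lambda$. The pair $v:=(z,t)$ has density proportional to $e^{-Q}$. Using $\ell(u)+u/2=\log(2\cosh(u/2))$, we write
\[
Q(v)=\Bigl[G(z)-\lambda z+\frac{2t^2}{s^2}\Bigr]+M\sum_\pm\log\Bigl(2\cosh\frac{z\pm t}2\Bigr).
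\]
The term in square brackets is convex with a minimum at the origin. Moreover, $\max_\pm|z\pm t|\ge\norm v$, and $\tanh u\ge u/(1+u)$ for $u\ge0$. Therefore
\[
\ip v{\nabla Q(v)}\ge M\sum_\pm\frac{z\pm t}2\tanh\frac{z\pm t}2\ge\frac{M\norm v^2}{4+2\norm v}.
\]
The planar vector field $(4+2\norm v)v$ has divergence $8+6\norm v$. Integration by parts gives
\[
M\,\E\norm v^2\le\E\bigl[(4+2\norm v)\ip v{\nabla Q(v)}\bigr]=8+6\,\E\norm v\le26+\tfrac12\E\norm v^2.
\]
As $M\ge1$, this yields $\E\norm v^2\le52/M$, and thus
\begin{equation}\label{eq:linPost}
V_{\Post}\le\frac{52\beta}\lambda.
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
We have
\[
s^2\lambda\asymp\frac{Ns^2}{s+\log N}\asymp\min\Bigl\{\frac{Ns^2}{\log N},\,Ns\Bigr\}.
\]
So \eqref{eq:linEns} and \eqref{eq:linLap} give the lower bound on $\rho_{\Lap}$ for all $s\ge1$.

Put $s_0:=m/(8C_2)$. For large $m$ and $1\le s\le s_0$ we have $\lambda_0\ge1$. Then \eqref{eq:linEns} and \eqref{eq:linPost} give the same lower bound on $\rho_{\Post}$. By definition, $\rho_{\Post}(N,s)$ is nondecreasing in $s$. For $s>s_0$ we therefore have $\rho_{\Post}(N,s)\ge\rho_{\Post}(N,s_0)\ge cN^2$.
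\end{proof}

\end{document}
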